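\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Gal}{\mathrm{Gal}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\title{Projection Robust Wasserstein Distance and\\ the Algebraic Cost of Stationarity}
\author{Claude}
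\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection robust Wasserstein (PRW) distance is obtained by maximizing a nonsmooth function over the Stiefel manifold. Lin, Fan, Ho, Cuturi and Jordan stated that polynomially many arithmetic operations suffice for Riemannian gradient ascent to reach a point whose subdifferential contains an element of norm at most $\eps$. We determine the cost of reaching such a point without decreasing the objective. For every fixed projection dimension $k\ge2$ it is $2^{\Theta(\eps^{-2})}$, when solving a polynomial equation of degree $D$ is charged $D$ operations. On a family of instances of size $\poly(1/\eps)$, no finite combination of arithmetic, radicals, exponentials, logarithms and roots of degree below $2^{\Omega(\eps^{-2})}$ produces such a point, except on a null set. In particular, the algorithms of Lin et al.\ never reach their target on these instances. The obstruction persists on an open set of inputs, with degree $2^{\Omega(1/\eps)}$. We match the first bound with an algorithm whose exponent does not depend on the number of atoms or the ambient dimension. For $k=1$, polynomial time suffices.
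\end{abstract}

\section{Introduction}
Optimal transport (OT) distances are hard to estimate from samples in high dimension. One remedy is to compare two measures through the $k$-dimensional projection that separates them most. The result is the projection robust Wasserstein (PRW) distance of \citet{PC} and \citet{NWR}. For discrete measures, its square is the maximum over the Stiefel manifold of a function $f$ that is neither concave nor differentiable.

\paragraph{Stationarity for PRW.}
\citet{Lin} began the complexity theory of this problem with two algorithms, RGAS and RAGAS, which combine Riemannian ascent with Sinkhorn iterations. Their Theorems 3.7--3.9 state that, for bounded data and $k=\widetilde O(1)$, both algorithms find a point $U$ with
\begin{equation}\label{eq:goal}
\mathrm{dist}(0,\mathrm{subdiff}\,f(U))\le\eps
\end{equation}
in $\widetilde O(n^2d\eps^{-4}+n^2\eps^{-12})$ arithmetic operations. (We use the numbering of the arXiv version.) They point out that no such guarantee exists for general nonsmooth functions, and attribute theirs to the structure of PRW. \citet{HML} later obtained the rate $O(\eps^{-3})$ for a criterion based on nearly optimal transportation plans, and stated that their criterion implies \eqref{eq:goal}; see also \citet{JL}. This suggests that only the exponent of $1/\eps$ remains to be improved. We show that no polynomial bound holds, and we find the correct one.

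\paragraph{Lower bounds: oracles and Galois groups.}
The known obstructions to nonsmooth stationarity are mostly oracle bounds \citep{Zhang,KS,LP}. They hide the function from the algorithm, so they do not apply when the atoms are given as input. Hardness results for explicit inputs concern other tasks, such as global maximization for kernel max-sliced distances \citep{WBX} or approximate critical points of polynomials on unbounded domains \citep{AH}.

Our approach is algebraic. \citet{Bajaj} showed that the geometric median cannot be expressed by radicals. \citet{BDEG} introduced root computation trees and proved polynomial lower bounds on the degree needed for graph drawing. \citet{NR} computed the algebraic degree of generic polynomial programs. These results concern exact solutions. Condition \eqref{eq:goal} has a tolerance, and for a smooth function it holds on an open set. For PRW the tolerance does not remove the algebraic obstruction; it determines its size.

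\paragraph{Contribution:}
We study points that satisfy \eqref{eq:goal} and are at least as good as a given starting point. The costs are assumed bounded by a constant.
\begin{enumerate}
\item For $k\ge2$ we construct instances on which every such point requires the root of a polynomial of degree $2^{\Omega(k^{-2}\eps^{-2})}$, even if radicals, exponentials and logarithms are free (Theorem~\ref{thm:lower}). The bound is unconditional. A bound of $2^{\Omega(1/(k\eps))}$ holds on an open set of instances (Theorem~\ref{thm:open}).
\item On almost all of these instances, no iterate of RGAS or RAGAS satisfies \eqref{eq:goal} (Corollary~\ref{cor:rgas}). Thus Theorems 3.7--3.9 of \citep{Lin} are false as stated for $k\ge2$, and so is the implication stated in \citep{HML}.
\item We compute such a point exactly in time $\poly(B)\,2^{O(k^2+k\eps^{-2})}$, where $B$ is the input length (Theorem~\ref{thm:upper}). The order $\eps^{-2}$ in the exponent is therefore optimal for every fixed $k\ge2$. For $k=1$, time $\poly(B,1/\eps)$ and one square root suffice (Theorem~\ref{thm:one}).
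\end{enumerate}
The main new ingredient is a transport problem with many long cycles whose ties encode a system of quadratic equations. The other tools are classical. They are weak sharp extrema \citep{BF}, repeated squaring as in Khachiyan's example from semidefinite programming, the Liouville theory of elementary functions \citep{Kh}, and the proximal view of stationarity \citep{DD,Li}.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the optimality condition and the computational model. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bound. The appendices prove two lemmas from Galois theory and treat $k=1$.

\paragraph{Notation.}
We write $\St(d,k)=\{U\in\R^{d\times k}:U^\top U=I_k\}$ and $[k]=\{1,\dots,k\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product. The symmetric group on $D$ letters is $S_D$. In all statements and proofs, the constants in $O(\cdot)$ are absolute.

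\section{Stationarity for the PRW Distance}\label{sec:model}
This section defines the points to be computed and the operations allowed for computing them.

\subsection{Max-min model and optimality condition}
An instance is a pair of probability measures $\mu=\sum_{i=1}^nr_i\delta_{x_i}$ and $\nu=\sum_{j=1}^nc_j\delta_{y_j}$ on $\R^d$. Let $\Pi(\mu,\nu)$ be the polytope of transportation plans and $\|C\|_\infty=\max_{i,j}\|x_i-y_j\|^2$. Put
\[
V_\pi=\sum_{i,j}\pi_{ij}(x_i-y_j)(x_i-y_j)^\top,\qquad
f(U)=\min_{\pi\in\Pi(\mu,\nu)}\langle UU^\top,V_\pi\rangle,\qquad
\PP_k^2=\max_{U\in\St(d,k)}f(U).
\]
Let $\Pi(U)$ be the set of plans attaining $f(U)$. The Riemannian gradient of the cost of a fixed plan is $G_\pi(U)=2(I-UU^\top)V_\pi U$. By Danskin's theorem, the Riemannian subdifferential used in \citep{Lin} is $\{G_\pi(U):\pi\in\Pi(U)\}$. The left side of \eqref{eq:goal} is therefore
\[
\res(U):=\min_{\pi\in\Pi(U)}\|G_\pi(U)\|_F .
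\]

\begin{definition}
A point $U\in\St(d,k)$ is \emph{$\eps$-stationary} if $\res(U)\le\eps$. It is \emph{ascending from $U_0$} if $f(U)\ge f(U_0)$. It has \emph{large value} if $f(U)\ge(1-\frac1{2k})\PP_k^2$.
\end{definition}

The first notion is that of \citep[Definition 2.6]{Lin}. Some condition on the value is necessary. A descent step on the cost of an optimal plan shows that $\res(U)^2=O(\|C\|_\infty(f(U)-\min f))$, with the minimum taken over $\St(d,k)$. So all points near a \emph{minimizer} of $f$ are $\eps$-stationary, although they are of no use for computing $\PP_k$. Our algorithms return ascending points. Our lower bounds apply to all points of large value, which on our instances is a weaker requirement.

\subsection{Computational model}
We extend the root computation trees of \citep{BDEG} by transcendental operations.

\begin{definition}
An \emph{elementary algorithm of degree less than $D$} works with exact complex numbers, starting from its real inputs and finitely many arbitrary constants. One step is an arithmetic operation, a complex conjugation, $\exp$, $\log$, the integer part of a real number, a branch on the sign of a real number, or the extraction of all roots of a nonzero polynomial of degree less than $D$ with previously computed coefficients. The number of steps must be finite but is otherwise unrestricted.
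\end{definition}

The model includes radicals of every order, linear programming, Sinkhorn iterations, QR factorizations, and spectral decompositions of matrices of order less than $D$. If a root extraction is charged its degree, a lower bound on $D$ is a lower bound on running time.

Fix $D\ge5$. Call a finite group \emph{$D$-small} if it has a subnormal series whose factors are abelian or have order less than $D!/2$. This class is closed under subgroups, quotients and extensions. It does not contain $S_D$, because $A_D$ is simple and nonabelian. A \emph{$D$-tower} is a chain of fields $\KK_0\subseteq\dots\subseteq\KK_s$ of characteristic zero with $\KK_{i+1}=\KK_i(\theta_i)$, where each $\theta_i$ is transcendental over $\KK_i$, has degree less than $D$ over $\KK_i$, or has a positive power in $\KK_i$. The \emph{Galois group of} an algebraic element is that of its minimal polynomial. The next two lemmas are of classical type; Appendix~\ref{app:galois} proves them.

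\begin{lemma}\label{lem:tower}
If $\tau$ is algebraic over $\KK_0$ and lies in a $D$-tower over $\KK_0$, then its Galois group over $\KK_0$ is $D$-small.
\end{lemma}

\begin{lemma}\label{lem:liouville}
Let $\tau(\omega)$ be a real-analytic function on a connected open subset of $\R^p$ that is algebraic over $\CC(\omega)$. Suppose that an elementary algorithm of degree less than $D$ maps $\omega$ to $\tau(\omega)$ for all $\omega$ in a set that is not Lebesgue null. Then the Galois group of $\tau$ over $\CC(\omega)$ is $D$-small.
\end{lemma}

\section{Optimal Transport meets Galois Theory}\label{sec:lower}
We build instances in which $f$ has a sharp peak at a subspace that encodes a root of a polynomial of degree $2^m$. Away from the peak, every point of large value has $\res(U)\ge1/(2k\sqrt m)$. A point meeting a smaller tolerance must therefore span this subspace exactly.

\subsection{Hard instances}
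Let $k\ge2$ and $m\ge C_0k^3$, where $C_0$ is a sufficiently large absolute constant. Put $d=k+m$ and $D=2^m$, and denote the standard basis of $\R^d$ by $e_1,\dots,e_k,g_1,\dots,g_m$. For $l\in[k]$, let $l'$ be the cyclic successor of $l$.

We use rational unit vectors $a_b=\sum_qa_{b,q}g_q$, for $0\le b<N$, such that every $\xi\in\mathrm{span}(g_1,\dots,g_m)$ satisfies
\begin{equation}\label{eq:frame}
\frac1N\sum_b\langle a_b,\xi\rangle^2=\frac{\|\xi\|^2}m,\qquad
\frac1N\sum_b|\langle a_b,\xi\rangle|\ge\sigma\|\xi\| .
\end{equation}
In particular $N\ge m$. We need two choices.
\begin{itemize}
\item \textbf{Sign frame.} Let $m$ be a perfect square, and let the vectors $\sqrt m\,a_b$ form a 4-wise independent family of sign vectors. Such families exist with $N=O(m^2)$ \citep{ABI}. The fourth moment of $\langle a_b,\xi\rangle$ is at most $3\|\xi\|^4/m^2$, so H\"older's inequality gives $\sigma=1/\sqrt{3m}$.
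\item \textbf{Coordinate frame.} Let $N=m$ and $a_b=g_{b+1}$. Then $\sigma=1/m$.
\end{itemize}

Set $L=4m+1$, $n=kNL$ and $\rho=n^{-2}$, and let $z\in(0,\rho^6)$ be a parameter. Positions $j\in\{0,\dots,4m\}$ are read modulo $L$, and $\Delta$ denotes the cyclic difference, so that $\Delta h_j=h_j-h_{j-1}$. Define four sequences:
\[
\begin{array}{c|cccc}
 & h_j & s_j & w_j & K_j\\\hline
j=0 & 3&0&2m&3m^2\\
j\text{ odd}&1&-1&j-\frac12&0\\
j\text{ even},\ 0<j<4m&2&1&j-\frac12&0\\
j=4m&3&1&j-\frac12&0
\end{array}
\]
For $q\in[m]$ let $\chi_q(j)$ be the indicator of $j\in\{3q-1,3q\}$. Put $\hat a_{b,q}=a_{b,q+1}$ for $q<m$, and $\hat a_{b,m}=za_{b,1}$. The instance $\mathcal I_z$ has weights $1/n$ and atoms
\begin{align*}
x_{l,b,j}&=(\rho+\rho^3K_j)e_l+\rho^2(bL+w_j)e_{l'}+s_ja_b
-\mathbf 1_{l=1}\Big(\frac{z\,s_ja_{b,1}}{\rho^2}e_1+(L+1)\rho\sum_q\chi_q(j)\hat a_{b,q}g_q\Big),\\
y_{l,b,j}&=h_je_l+\rho(bL+j)e_{l'}+\mathbf 1_{l=1}\,\rho\sum_q\chi_q(j)g_q .
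\end{align*}
The atoms are affine in $z$. They lie within $O(1/n)$ of $x^\circ_{l,b,j}=s_ja_b$ and $y^\circ_{l,b,j}=h_je_l$, so $9\le\|C\|_\infty\le11$.

For each $(l,b)$, the edges joining $x_{l,b,j}$ to $y_{l,b,j}$ and to $y_{l,b,j-1}$ form a cycle of length $2L$. This cycle has two perfect matchings. A \emph{matching plan} chooses one of them in every cycle.

Let $\tau=\tau(z)$ be the root in $(z,2z)$ of
\begin{equation}\label{eq:tau}
\tau=z(1+\tau^D).
\end{equation}
It exists, is unique and is analytic in $z$, because $X-z-zX^D$ changes sign on this interval and has positive derivative there. Define
\[
v=\rho^{-2}\sum_{q=1}^m\tau^{2^{q-1}}g_q,\qquad
U^\star=\Big[\tfrac{e_1+v}{\|e_1+v\|},e_2,\dots,e_k\Big],\qquad
U^\circ=[e_1,\dots,e_k].
\]
Let $P^\star$ and $P^\circ$ be the orthogonal projectors onto the ranges of $U^\star$ and $U^\circ$. Then $\|U^\star-U^\circ\|_F=O(\rho^4)$ and
\begin{equation}\label{eq:read}
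\tau=\rho^2\,\frac{g_1^\top P^\star e_1}{e_1^\top P^\star e_1}.
\end{equation}

\subsection{Technical lemmas}
The first lemma is a criterion for a peak to be isolated. It applies to any instance, and it requires no knowledge of the optimal plans away from the peak.

\begin{lemma}\label{lem:rigid}
Let $d\ge2k$, $U^\star\in\St(d,k)$, $P^\star=U^\star U^{\star\top}$ and $\lambda,\kappa>0$. Assume:
\begin{itemize}
\item[\rm(R1)] $\|V_\pi-\lambda P^\star\|_\op\le\lambda/(100k)$ for all $\pi\in\Pi(\mu,\nu)$;
\item[\rm(R2)] for each $\xi\in\R^{d\times k}$ with $U^{\star\top}\xi=0$, some $\pi\in\Pi(U^\star)$ has $\langle2V_\pi U^\star,\xi\rangle\le-\kappa\|\xi\|_F$.
\end{itemize}
Then $\kappa\le\lambda/(50k)$, and the following hold for all $U\in\St(d,k)$.
\begin{itemize}
\item[\rm(i)] $|f(U)-\lambda\|P^\star U\|_F^2|\le\lambda/100$. Hence $|\PP_k^2-\lambda k|\le\lambda/100$.
\item[\rm(ii)] If $U$ has large value and $\|G_\pi(U)\|_F\le\kappa$ for some $\pi\in\Pi(\mu,\nu)$, then $f(U)\ge\lambda(k-\frac1{50})$.
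\item[\rm(iii)] If $U$ has large value and $UU^\top\ne P^\star$, then $\res(U)\ge\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
Applying (R1) and (R2) to a rank-one $\xi$ gives $\kappa\le\lambda/(50k)$. Part (i) follows directly from (R1).

Let $\theta=(\theta_1,\dots,\theta_k)$ be the principal angles between $U$ and $U^\star$. Then $\|P^\star U\|_F^2=\sum_i\cos^2\theta_i$ and $\|(I-UU^\top)P^\star U\|_\op=\max_i\sin\theta_i\cos\theta_i$. Under the hypothesis of (ii), condition (R1) gives
\[
2\lambda\sin\theta_i\cos\theta_i\le\kappa+\frac\lambda{50k}\le\frac{\lambda}{25k}.
\]
So for each $i$, either $\sin^2\theta_i$ or $\cos^2\theta_i$ is at most $1/(1250k^2)$. The second alternative would give $f(U)\le\lambda(k-0.98)$ by (i), whereas large value implies $f(U)\ge\lambda(k-0.51)$. Therefore
\begin{equation}\label{eq:angles}
\sin^2\theta_i\le1/(1250k^2)\quad\text{for all }i,
\end{equation}
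and (ii) follows from (i).

For (iii), suppose that $\res(U)<\kappa$, so that \eqref{eq:angles} holds. Multiplying $U$ and $U^\star$ on the right by orthogonal matrices changes neither the hypotheses nor the conclusion. We may thus assume $U^\star=U(0)$ and $U=U(1)$, where $U(t)$ has columns $\cos(t\theta_i)p_i+\sin(t\theta_i)q_i$ for an orthonormal system $p_1,\dots,p_k,q_1,\dots,q_k$. Note that $U(t)^\top\dot U(t)=0$ and $\|\dot U(t)\|_F=\|\theta\|$.

For any plan $\pi$, put $F_\pi(t)=\langle U(t)U(t)^\top,V_\pi\rangle$. By (R1) and \eqref{eq:angles},
\[
F_\pi''(t)\le2\lambda\sum_i\theta_i^2\Big(-\cos(2t\theta_i)+\frac1{50k}\Big)\le0\qquad(0\le t\le1).
\]
Let $\pi_0$ be the plan given by (R2) for $\xi=\dot U(0)$. Concavity gives
\[
f(U)\le F_{\pi_0}(1)\le F_{\pi_0}(0)+F_{\pi_0}'(0)\le f(U^\star)-\kappa\|\theta\| .
\]
For every $\pi\in\Pi(U)$, concavity also gives
\[
f(U^\star)\le F_\pi(0)\le F_\pi(1)-F_\pi'(1)=f(U)-\langle G_\pi(U),\dot U(1)\rangle\le f(U)+\|G_\pi(U)\|_F\|\theta\| .
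\]
Hence $\kappa\|\theta\|\le\res(U)\|\theta\|$, which forces $\theta=0$.
\end{proof}

We now return to $\mathcal I_z$. The next lemma says that the two matchings of every cycle have equal cost at $U^\star$. With the sign frame there can be many more cycles than degrees of freedom. The ties are nevertheless compatible, because those with $l=1$ are linear combinations of the same $m$ equations.

\begin{lemma}\label{lem:tie}
For all $(l,b)$, we have $\sum_jx_{l,b,j}^\top P^\star\Delta y_{l,b,j}=0$.
\end{lemma}
\begin{proof}
Let $\Delta j$ equal $1$ for $j\ge1$ and $-4m$ for $j=0$. The table gives
\begin{equation}\label{eq:id1}
\sum_j(\rho+\rho^3K_j)\Delta h_j=0,\quad
\sum_j(bL+w_j)\Delta j=0,\quad
\sum_js_j\Delta j=0,\quad
\sum_js_j\Delta h_j=L+1 .
\end{equation}
For $l\ge2$ we have $P^\star e_l=e_l$. The $j$th term of the sum is then
\[
(\rho+\rho^3K_j)\Delta h_j+\rho\,\Delta j\,\big(\rho^2(bL+w_j)e_{l'}+s_ja_b\big)^\top P^\star e_{l'},
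\]
and the first three identities in \eqref{eq:id1} prove the claim.

Let $l=1$ and $u=e_1+v$, so that $P^\star=uu^\top/\|u\|^2+\sum_{i\ge2}e_ie_i^\top$. The $e_2$ component contributes zero by the second identity, and the components $e_3,\dots,e_k$ are absent. With $\alpha=\langle a_b,v\rangle-z\rho^{-2}a_{b,1}$, we have
\begin{align*}
\langle u,x_{1,b,j}\rangle&=\rho+\rho^3K_j+s_j\alpha-(L+1)\rho\sum_q\chi_q(j)\hat a_{b,q}v_q,\\
\langle u,\Delta y_{1,b,j}\rangle&=\Delta h_j+\rho\sum_q\Delta\chi_q(j)v_q .
\end{align*}
The sequence $\Delta\chi_q$ equals $1$ at $3q-1$, equals $-1$ at $3q+1$, and vanishes elsewhere. It is therefore orthogonal to the constants, to $K$ and to $s$. Moreover $\sum_j\chi_p(j)\Delta\chi_q(j)=\mathbf 1_{p=q}$ and $\sum_j\chi_q(j)\Delta h_j=h_{3q}-h_{3q-2}=0$. Together with \eqref{eq:id1}, this yields
\begin{align*}
\frac1{L+1}\sum_j\langle u,x_{1,b,j}\rangle\langle u,\Delta y_{1,b,j}\rangle
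&=\alpha-\rho^2\sum_q\hat a_{b,q}v_q^2\\
&=a_{b,1}\big(v_1-z\rho^{-2}-z\rho^2v_m^2\big)+\sum_{q<m}a_{b,q+1}\big(v_{q+1}-\rho^2v_q^2\big).
\end{align*}
Every bracket vanishes, by \eqref{eq:tau} and the definition of $v$.
\end{proof}

\begin{lemma}\label{lem:face}
The set $\Pi(U^\star)$ is the convex hull of the matching plans.
\end{lemma}
\begin{proof}
A plan is optimal at $U^\star$ exactly when it maximizes the expectation of $x^\top P^\star y$. Let $\bar x$ and $\bar y$ be the sums of the first two terms in the definitions of the atoms $x$ and $y$. Then $x^\top P^\star y=\langle\bar x,\bar y\rangle+O(\rho^4)$ for all pairs of atoms. Define $\psi(y_{l,b,j})=\rho h_j+\rho^3(bL+j)^2/2$.

Fix $x=x_{l,b,i}$ and put $W=bL+w_i$. For $y=y_{l,\tilde b,j}$ and $J=\tilde bL+j$,
\[
\langle\bar x,\bar y\rangle-\psi(y)=\rho^3\Big(K_ih_j-\tfrac12(J-W)^2+\tfrac12W^2\Big).
\]
If $i\ne0$, the maximum is attained exactly at $J=bL+i-1$ and $J=bL+i$. If $i=0$, the quantity $K_0h_j-\frac12(J-W)^2$ equals $7m^2$ at $J=bL$ and $J=bL+4m$. It is at most $6m^2$ when $h_j\le2$, and all other targets with $h_j=3$ have $|J-W|\ge2m+1$. In both cases the maximum $\varphi(x)$ is nonnegative, is attained at the two neighbours of $x$ on its cycle, and exceeds all other values by at least $\rho^3$. For a target whose first index differs from $l$, we have $\langle\bar x,\bar y\rangle-\psi(y)\le5n\rho^2-\rho\le-\rho/2$.

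It follows that $x^\top P^\star y-\varphi(x)-\psi(y)$ is $O(\rho^4)$ on cycle edges and at most $-\rho^3+O(\rho^4)$ on all other pairs. Its alternating sum around each cycle is zero by Lemma~\ref{lem:tie}. Walking around each cycle, we can therefore change $\varphi$ and $\psi$ by $O(L\rho^4)=O(\rho^3/n)$ so that it vanishes on all cycle edges. It remains negative on the other pairs.

By complementary slackness, the optimal plans are exactly those supported on the cycles. On each cycle, such a plan is a convex combination of the two matchings.
\end{proof}

\begin{lemma}\label{lem:verify}
The instance $\mathcal I_z$ satisfies {\rm(R1)} with $200$ in place of $100$ and with $\lambda=\frac1{kL}\sum_jh_j^2\in[\frac2k,\frac3k]$. It satisfies {\rm(R2)} with $\kappa=0.9\,\sigma/k$.
\end{lemma}
\begin{proof}
We have $\sum_jh_j^2=10m+14$, which gives the range of $\lambda$. Let $V_\pi^\circ$ be formed from the atoms $x^\circ,y^\circ$. Then $\|V_\pi-V_\pi^\circ\|_F=O(1/n)$ for every plan. The second moment matrix of $y^\circ$ is $\lambda P^\circ$, and that of $x^\circ$ has norm at most $1/m$ by \eqref{eq:frame}. The Cauchy--Schwarz inequality bounds the cross terms, so
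\[
\|V_\pi-\lambda P^\star\|_\op\le\frac1m+2\sqrt{\frac\lambda m}+O\Big(\frac1n\Big)\le\frac\lambda{200k},
\]
where we used $m\ge C_0k^3$.

Let $U^{\star\top}\xi=0$, and let $\xi^\circ=(I-P^\circ)\xi$ have columns $\xi_1,\dots,\xi_k$. Since $P^\circ\xi=(P^\circ-P^\star)\xi$, we have $\|\xi-\xi^\circ\|_F=O(1/n)\|\xi\|_F$. Hence
\[
\langle2V_\pi U^\star,\xi\rangle=\langle2V_\pi^\circ U^\circ,\xi^\circ\rangle+O(1/n)\|\xi\|_F .
\]
In a matching plan, an edge from $x_{l,b,i}$ to $y_{l,b,j}$ contributes $-\frac2ns_ih_j\langle a_b,\xi_l\rangle$ to the first term on the right. We have $\sum_js_jh_j=2m+1=-\sum_js_jh_{j-1}$. Choosing the appropriate matching in each cycle therefore makes that term equal to
\[
-\frac{L+1}{kNL}\sum_{l,b}|\langle a_b,\xi_l\rangle|\le-\frac\sigma k\sum_l\|\xi_l\|\le-\frac\sigma k\|\xi^\circ\|_F .
\]
This plan is optimal by Lemma~\ref{lem:face}. The errors are absorbed because $1/n\le1/(4km^2)\le\sigma/(4km)$.
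\end{proof}

Lemmas~\ref{lem:rigid}(i) and~\ref{lem:verify} also give
\begin{equation}\label{eq:start}
f(U^\circ)\ge\lambda\big(k-\tfrac1{50}\big)\ge\big(1-\tfrac1{4k}\big)\PP_k^2 .
\end{equation}
So every point ascending from $U^\circ$ has large value. It remains to identify the Galois group of $\tau$.

\begin{lemma}\label{lem:group}
The Galois group of $\tau(z)$ over $\CC(z)$ is $S_D$. If $A>\rho^{-6}$ is an odd integer, the Galois group of $\tau(1/A)$ over $\Q$ is also $S_D$.
\end{lemma}
\begin{proof}
The first group is the monodromy group of the rational map $X\mapsto X/(1+X^D)$, which has degree $D$. It is transitive. The ramification at $X=\infty$ gives a $(D-1)$-cycle. The finite critical points solve $X^D=1/(D-1)$. They are simple and have distinct nonzero critical values $(D-1)X/D$, so they give transpositions. A transitive group containing a $(D-1)$-cycle and a transposition is $S_D$.

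The number $\tau(1/A)$ is a root of $X^D-AX+1$. By Rouch\'e's theorem, this polynomial has exactly one root in the closed unit disc. A nonconstant monic integer factor without that root would have a constant term of modulus greater than one, which is impossible. So the polynomial is irreducible. By \citet[Theorem 1]{Osada}, an irreducible integer trinomial $X^D+aX+b$ with $\gcd((D-1)a,Db)=1$ has Galois group $S_D$. This applies because $D$ is a power of two and $A$ is odd.
\end{proof}

\subsection{Main results}
In this subsection, $c_0>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $0<\eps\le c_0k^{-5/2}$. There are an integer $m\ge(4k\eps)^{-2}$ and a one-parameter family of instances $\mathcal I_z$, with $n=O(\eps^{-6})$, $d=O(\eps^{-2})$ and $\|C\|_\infty\le11$, such that the following hold.
\begin{itemize}
\item[\rm(i)] Every elementary algorithm of degree less than $2^m$ fails, for almost every $z$, to return an $\eps$-stationary point of large value.
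\item[\rm(ii)] One member of the family has rational entries of $O(\log(1/\eps))$ bits, and none of its $\eps$-stationary points of large value has all its entries in a $2^m$-tower over $\Q$. In particular, none can be obtained from the input by arithmetic, radicals and roots of degree less than $2^m$. Each has an entry of degree at least $2^m$ over $\Q$.
\end{itemize}
The same conclusions hold for $\eps$-stationary points ascending from $U^\circ=[e_1,\dots,e_k]$.
\end{theorem}
\begin{proof}
Use the sign frame, and let $m$ be the largest perfect square with $\eps<1/(2k\sqrt m)$. Then $m\ge(4k\eps)^{-2}\ge C_0k^3$ and $n=O(km^3)=O(\eps^{-6})$. Since $0.9/\sqrt3>1/2$, Lemma~\ref{lem:verify} gives (R2) with some $\kappa>\eps$. By Lemma~\ref{lem:rigid}(iii), every $\eps$-stationary $U$ of large value satisfies $UU^\top=P^\star$. Formula \eqref{eq:read} then recovers $\tau(z)$ from $U$ by arithmetic.

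Part (i) now follows from Lemmas~\ref{lem:liouville} and~\ref{lem:group}. For (ii), take $z=1/(2n^{12}+1)$ and apply Lemmas~\ref{lem:tower} and~\ref{lem:group}. Entries of degree less than $2^m$ would generate a $2^m$-tower, which proves the claim about degrees. The last statement follows from \eqref{eq:start}.
\end{proof}

Randomization does not help in (i): fix the random choices as constants and apply Fubini's theorem.

The ties in Theorem~\ref{thm:lower} can be overdetermined, so one might hope that a small perturbation of the data removes the difficulty. The next theorem shows that an exponential obstruction survives all small perturbations of a suitable instance.

\begin{theorem}\label{thm:open}
Let $k\ge2$ and $0<\eps\le c_0k^{-4}$. There are an integer $m\ge1/(4k\eps)$, sizes $n,d=O(\eps^{-2})$, and a nonempty set $\Omega$ of instances with $\|C\|_\infty\le12$, open in the space of all atoms and weights, such that the following holds. Every elementary algorithm of degree less than $2^m$ fails, on almost every instance in $\Omega$, to return an $\eps$-stationary point of large value. On $\Omega$, every point ascending from $U^\circ$ has large value.
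\end{theorem}
\begin{proof}
Use the coordinate frame, and let $m$ be the largest integer with $\eps<1/(2km)$. Fix $\omega_0=\mathcal I_{z_0}$. Let $\omega$ range over a small ball $\Omega$ around $\omega_0$ in the space of atoms and weights.

\emph{The peak persists.} The equations $\sum_jx_{l,b,j}^\top P\Delta y_{l,b,j}=0$ are $km$ equations for a point $P$ of a Grassmannian of dimension $km$. Their Jacobian at $(\omega_0,P^\star)$ is invertible. Indeed, for $\xi\ne0$ in its kernel, $\langle2V_\pi U^\star,\xi\rangle$ would take the same value for all matching plans. By Lemma~\ref{lem:face}, this contradicts (R2) applied to $\xi$ and $-\xi$. The implicit function theorem gives an analytic solution $P^\star(\omega)$. Its graph is semialgebraic, so its entries are algebraic over $\CC(\omega)$. Let $U^\star(\omega)$ be a continuous orthonormal basis of its range.

Condition (R1) persists by compactness and the slack in Lemma~\ref{lem:verify}. To check (R2), let $\omega_i\to\omega_0$ and let $\pi_i$ be optimal for $\omega_i$ at $U^\star(\omega_i)$. Along a subsequence, $\pi_i$ converges to some $\pi_\infty\in\Pi(U^\star)$, by stability of optimal plans. Let $\pi\in\Pi(U^\star)$ be positive on all cycle edges. The difference $\pi-\pi_\infty$ is a combination of circulations around the cycles, so it has zero cost at $U^\star(\omega_i)$. For large $i$, the matrix $\pi_i+\pi-\pi_\infty$ is nonnegative. It is then an optimal plan for $\omega_i$, and it converges to $\pi$.

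Such plans $\pi$ are dense in $\Pi(U^\star)$. By compactness of the unit sphere of directions $\xi$, condition (R2) therefore holds on a small enough $\Omega$ with $\kappa=1/(2km)$. Inequality \eqref{eq:start} persists as well. By Lemma~\ref{lem:rigid}(iii), a successful algorithm computes the function $\tau(\omega)$ obtained by substituting $P^\star(\omega)$ into \eqref{eq:read}.

\emph{The Galois group stays large.} On the line $\{\mathcal I_z\}$, the function $\tau(\omega)$ restricts to $\tau(z)$. Choose affine coordinates $(z,\zeta_1,\dots,\zeta_{p-1})$ in which this line is $\zeta=0$. Taking lowest-order terms in $\zeta_1,\dots,\zeta_{p-1}$ successively defines a valuation on the meromorphic germs at $\omega_0$. Its restriction to $\CC(\omega)$ has residue field $\CC(z)$, and $\tau(\omega)$ has residue $\tau(z)$.

Restrict this valuation to $\CC(\omega)(\tau)$ and extend it to the normal closure over $\CC(\omega)$. The residue field extension is Galois, and its group is a quotient of the decomposition group \citep[Chapter VII, \S2]{Lang}. This residue field contains $\tau(z)$. By Lemma~\ref{lem:group}, $S_D$ is thus a quotient of a subgroup of the Galois group of $\tau(\omega)$. The latter is not $D$-small, and Lemma~\ref{lem:liouville} completes the proof.
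\end{proof}

We now apply these results to the algorithms of \citep{Lin}. They run inexact ascent on the entropic smoothing $f_\eta$ of $f$, with $\eta=\eps\min\{1,1/\bar\theta\}/(40\log n)$ for a constant $\bar\theta$. They are not exactly monotone, so we must check that their iterates keep a large value.

\begin{corollary}\label{cor:rgas}
In the setting of Theorem~\ref{thm:lower} or~\ref{thm:open}, run RGAS or RAGAS from $U_0=U^\circ$ with the parameters of \citep{Lin}, any fixed $\bar\theta\in(0,\infty)$, and any of the four retractions listed there. Solve the inner problems to the prescribed accuracy by finitely many Sinkhorn iterations followed by rounding. Then, for almost every instance, $\res(U_t)>\eps$ for all $t\ge0$.
\end{corollary}
\begin{proof}
Put $\phi=f_\eta+\eta$. The entropy term of \citep{Lin} lies in $[1,1+2\log n]$, so $f-\eps/20\le\phi\le f$. The Riemannian gradient of $f_\eta$ at $U$ is $G_\pi(U)$, where $\pi$ is the entropic plan. The one-step inequalities in the proofs of \citep[Lemmas 3.4 and 3.5]{Lin} give
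\[
\phi(U_{t+1})-\phi(U_t)\ge\gamma'\big(\|\mathrm{grad}\,f_\eta(U_t)\|_F^2-\eps^2\big).
\]
Here $\gamma'=\gamma/4$ for RGAS and $\gamma'=\gamma/(8\|C\|_\infty)$ for RAGAS, where $\gamma$ is the stepsize. In both cases $\gamma'\le1$.

Let $f_0=(1-\frac1{4k})\PP_k^2$. We claim that $\phi(U_t)\ge f_0-2\eps$ for all $t$. This holds for $t=0$ by \eqref{eq:start}. If it holds at time $t$, then $U_t$ has large value, because $2\eps\le\lambda/(25k)\le\PP_k^2/(4k)$. If the gradient at $U_t$ has norm at least $\eps$, then $\phi$ does not decrease. Otherwise Lemma~\ref{lem:rigid}(ii) gives $f(U_t)\ge f_0$, and so $\phi(U_{t+1})\ge f_0-\eps/20-\eps^2\ge f_0-2\eps$. This proves the claim, and all iterates have large value.

Now fix $t$ and the numbers of inner iterations. The computation of $U_t$ is an elementary algorithm of degree at most $2k<2^m$, since the retractions need only spectral decompositions of order at most $2k$. So $U_t$ is $\eps$-stationary only on a null set of instances. A countable union over these choices proves the corollary.
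\end{proof}

\begin{remark}
The gap in \citep{Lin} is in the proof of Theorem 3.7, which applies Hoffman's bound to the optimal face of the transport problem at $U_t$. The linear system defining that face contains the cost vector. Its Hoffman constant therefore depends on $U_t$ and blows up near ties, but the proof treats it as a single constant $\bar\theta$. The guarantees for the gradient of $f_\eta$ are not affected.
\end{remark}

\begin{remark}
\citet[Definition 4.1]{HML} ask for a pair $(\pi,U)$ such that $\|G_\pi(U)\|_F\le\eps$ and the cost of $\pi$ at $U$ is within $\eps$ of optimal. On $\mathcal I_z$, condition (R2) and separation give a plan $\pi\in\Pi(U^\star)$ with $G_\pi(U^\star)=0$. By continuity, $(\pi,U)$ meets their criterion for all $U$ near $U^\star$. Yet $\res(U)>\eps$ for all these $U$ unless $UU^\top=P^\star$. So the implication in their Remark 4.2 fails. Their complexity bound for their own criterion is not affected.
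\end{remark}

\section{Proximal Ascent meets Lattice Reduction}\label{sec:upper}
We now show that the exponent $\eps^{-2}$ is attained. Throughout, the instance, the starting point $U_0\in\St(d,k)$ and $\eps$ are rational, with total length $B$. After scaling the objective we may assume $\|C\|_\infty\le1$ and $\eps\le1$. Then $0\preceq V_\pi\preceq I$ and $\mathrm{tr}\,V_\pi\le1$ for every plan.

\subsection{Algorithmic scheme}
The first lemma is a principal component truncation that works for all plans at once.

\begin{lemma}\label{lem:pca}
One can compute in time $\poly(B)$ a rational subspace $E\supseteq\mathrm{range}(U_0)$ of dimension at most $k+32\eps^{-2}$ with the following property. If $Q$ is the orthogonal projector onto $E^\perp$, then $\|2QV_\pi U\|_F\le\eps/2$ for all plans $\pi$ and all $U\in\St(d,k)$.
\end{lemma}
\begin{proof}
Let $\bar y$ be the mean of $\nu$. We have $(x-y)(x-y)^\top\preceq2(x-\bar y)(x-\bar y)^\top+2(y-\bar y)(y-\bar y)^\top$. Averaging gives $V_\pi\preceq S:=2V_{rc^\top}$, and $\mathrm{tr}\,S\le2$.

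Diagonalize the quadratic form $S-\frac{\eps^2}{16}I$ by a rational congruence. Let $F$ be the span of the basis vectors on which it is nonpositive. By Sylvester's law of inertia, $F$ has codimension at most $32\eps^{-2}$. Take $E=F^\perp+\mathrm{range}(U_0)$. Then $E^\perp\subseteq F$, so $\|QV_\pi^{1/2}\|_\op\le\eps/4$. Finally, $\|V_\pi^{1/2}U\|_F\le1$.
\end{proof}

Let $\EE$ be the space of $d\times k$ matrices with range in $E$. Its dimension is $M=k\dim E\le k^2+32k\eps^{-2}$. For $Z\in\EE$, define
\begin{equation}\label{eq:prox}
Z^+=\operatorname*{argmax}_{U\in\EE,\ \|U\|_\op\le1}\ \big\{f(U)-2\|U\|_F^2+10\langle U,Z\rangle\big\}.
\end{equation}
The objective is a minimum of $2$-strongly concave quadratics, and the feasible set is convex. For rational $Z$, exact OT supplies values and supergradients. So the ellipsoid method \citep{GLS} approximates $Z^+$ to $h$ bits in time polynomial in $B$, $h$ and the length of $Z$.

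\begin{algorithm}[t]
\caption{Proximal Ascent with Exact Recovery}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rational $\mu$, $\nu$, $U_0\in\St(d,k)$ and $\eps$.
\STATE \textbf{Initialize:} $E$ as in Lemma~\ref{lem:pca}, and $Z_0\leftarrow U_0$.
\FOR{$t=0,1,2,\dots$}
\STATE Compute $Z_{t+1}\in\EE$, rational of length $\poly(B)$, with $\|Z_{t+1}-Z_t^+\|_F\le\eps/200$.
\STATE If $\|Z_{t+1}-Z_t\|_F\le\eps/25$, recover the entries of $Z_t^+$ exactly and return them.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
The convex program \eqref{eq:prox} is in fact an exact proximal step on the manifold.

\begin{lemma}\label{lem:prox}
Suppose that all singular values of $Z\in\EE$ are at least $1/2$. Then $Z^+$ lies in $\St(d,k)$ and maximizes $f(U)-5\|U-Z\|_F^2$ over $\St(d,k)\cap\EE$. Moreover,
\[
\res(Z^+)\le10\|Z^+-Z\|_F+\eps/2 .
\]
\end{lemma}
\begin{proof}
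Write $U=Z^+$. By optimality, there is $\pi\in\Pi(U)$ such that $U$ maximizes $\langle H,\cdot\rangle$ over the feasible set, where $H=2(I-Q)(V_\pi-2I)U+10Z$. The first summand of $H$ has operator norm at most $4$, so $H$ has full column rank. Hence $U$ is the polar factor of $H$. That is, $U\in\St(d,k)$ and
\begin{equation}\label{eq:kkt}
2(I-Q)(V_\pi-2I)U+10Z=UR^\top R\qquad\text{for some }R\in\R^{k\times k}.
\end{equation}
On $\St(d,k)$, the objective of \eqref{eq:prox} differs from $f-5\|\cdot-Z\|_F^2$ by a constant. This proves the first claim. Multiplying \eqref{eq:kkt} by $I-UU^\top$ gives
\[
G_\pi(U)=2QV_\pi U-10(I-UU^\top)(Z-U),
\]
and Lemma~\ref{lem:pca} gives the bound.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} returns an $\eps$-stationary point ascending from $U_0$ in $\poly(B)\,2^{O(k^2+k\eps^{-2})}$ bit operations. Each entry is an algebraic number of degree $2^{O(k^2+k\eps^{-2})}$, given by its minimal polynomial and an isolating interval.
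\end{theorem}
\begin{proof}
Put $U_{t+1}=Z_t^+$. Lemma~\ref{lem:prox} gives
\[
f(U_{t+1})\ge f(U_t)+5\|U_{t+1}-Z_t\|_F^2-5\|U_t-Z_t\|_F^2 .
\]
If iteration $t$ does not stop, then $\|U_{t+1}-Z_t\|_F\ge7\eps/200$, and $f$ increases by at least $6\eps^2/1000$. Since $0\le f\le1$, there are $O(\eps^{-2})$ iterations. The last iteration loses at most $\eps^2/8000$, and it loses nothing if it is also the first. So the output is ascending. At the last iteration $\|U_{t+1}-Z_t\|_F\le\eps/20$, so $\res(U_{t+1})\le\eps$.

It remains to recover $Z^+$ for the final $Z=Z_t$. By Carath\'eodory's theorem in $\EE$, the plan in \eqref{eq:kkt} can be taken to be $\sum_{i=0}^M\alpha_i\pi_i$, where $\alpha$ is a probability vector and $\pi_0,\dots,\pi_M$ are optimal vertices of $\Pi(\mu,\nu)$. Fix these vertices; only their existence is used. Consider the following conditions on $(U,\alpha,R)$:
\begin{itemize}
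\item $U\in\St(d,k)\cap\EE$, and $\alpha$ is a probability vector;
\item each $\pi_i$ costs no more at $U$ than any other vertex;
\item equation \eqref{eq:kkt} holds with $\pi=\sum_i\alpha_i\pi_i$.
\end{itemize}
They are sufficient for optimality in \eqref{eq:prox}, so they force $U=Z^+$. In a rational basis of $\EE$, they involve at most $3M+1$ variables and polynomials of degree at most three, with coefficients of length $\poly(B)$. Each entry of $Z^+$ is therefore the unique solution of an existential formula in one free variable.

We use the following bound \citep[Theorem 14.16]{BPR}. Eliminate one block of $h$ quantifiers from a formula in one free variable, whose integer polynomials have bounded degree and coefficients of length $\beta$. Then the resulting polynomials have degree $2^{O(h)}$ and coefficients of length $\beta\,2^{O(h)}$, however many polynomials the formula contains. A singleton defined without quantifiers is a root of one of the nonzero defining polynomials. So each entry of $Z^+$ has degree $2^{O(M)}$, and its minimal polynomial has coefficients of length $\poly(B)2^{O(M)}$.

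Given such bounds, the lattice reduction algorithm of \citet{KLL} finds the minimal polynomial from an approximation of the number. Its running time and the required precision are polynomial in the two bounds. The ellipsoid method supplies this approximation, and also an isolating interval, in time $\poly(B)2^{O(M)}$.
\end{proof}

\begin{remark}
For fixed $k\ge2$, Theorems~\ref{thm:lower}(ii) and~\ref{thm:upper} show that the least degree of root extraction sufficient for all rational instances is $2^{\Theta(\eps^{-2})}$. They also show that the worst-case cost is $2^{\Theta(\eps^{-2})}$, up to a factor $\poly(B)$, when a root extraction is charged its degree. If $k$ is polylogarithmic in $1/\eps$, the exponent is $\widetilde\Theta(\eps^{-2})$.
\end{remark}

\begin{remark}
The lower bounds concern explicit output. They do not rule out an implicit description, such as the last program \eqref{eq:prox}, or a point that is merely close to an $\eps$-stationary one. Algorithm~\ref{alg:main} without its recovery step finds both in time $\poly(B,1/\eps)$. The appendix of \citep{Lin} treats near-stationarity of this kind. Its polynomial complexity is thus exponentially separated from that of \eqref{eq:goal}.
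\end{remark}

\section{Conclusion}
For every fixed $k\ge2$, an ascending $\eps$-stationary point of the PRW objective costs $2^{\Theta(\eps^{-2})}$ to compute, and the Riemannian Sinkhorn methods of \citep{Lin} may never reach one. Polynomial guarantees for such methods must be stated for a relaxed criterion, such as near-stationarity or the criterion of \citep{HML}. Two questions remain open: the optimal dependence of the exponent on $k$, and whether the bound on open sets of instances can be raised from $2^{\Omega(1/\eps)}$ to $2^{\Omega(\eps^{-2})}$.

\appendix
\section{Further Background on Galois Theory}\label{app:galois}
The arguments below adapt the classical proofs of unsolvability by radicals and by elementary functions; see \citep{Kh}.

\begin{proof}[Proof of Lemma~\ref{lem:tower}]
Let $\FF$ be the normal closure of $\KK_0(\tau)$ in an algebraic closure of $\KK_s$. View $G_i=\Gal(\FF\KK_i/\KK_i)$ as a subgroup of $G=G_0$. Let $R$ be the smallest normal subgroup of $G$ with $D$-small quotient. The corresponding subgroup of $R$ is characteristic in $R$, and $D$-small groups are closed under extensions. So $R$ has no nontrivial $D$-small quotient.

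We show by induction that $R\subseteq G_i$. If $\theta_i$ is transcendental, then $G_{i+1}=G_i$. Otherwise $\KK_{i+1}$ lies in a Galois extension $\KK'$ of $\KK_i$ whose group is solvable or has order at most $(D-1)!<D!/2$. Then $H=\Gal(\FF\KK'/\KK')$ is contained in $G_{i+1}$, is normal in $G_i$, and has $D$-small quotient $G_i/H$. Hence $R/(R\cap H)$ is $D$-small, and so $R\subseteq H\subseteq G_{i+1}$.

Since $\tau\in\KK_s$, the group $R$ fixes $\tau$. Being normal in $G$, it fixes all conjugates of $\tau$. So $R$ is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:liouville}]
Record all branches, integer parts and polynomial degrees in the execution path. There are countably many finite paths, so one of them is followed successfully on a non-null set $A$. We use two facts repeatedly. A nonzero analytic function on a ball vanishes only on a null set, and every countable cover of $A$ has a member meeting $A$ in a non-null set.

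We maintain the following invariant along the path, shrinking $A$ as needed while keeping it non-null. There is a ball containing $A$ on which complex-valued real-analytic functions are defined that agree on $A$ with the computed values. These functions lie in a field $\KK$ of quotients of analytic functions. The field $\KK$ is the top of a $D$-tower over $\CC(\omega)$, and it is closed under partial derivatives and complex conjugation.

Arithmetic, conjugation, branching and integer parts preserve the invariant; for division we first pass to a ball where the denominator does not vanish. For a root extraction, consider the squarefree part of the polynomial in $\KK[X]$. Outside a closed null set, its roots are locally analytic functions. After shrinking, each extracted root agrees on $A$ with one such function $\theta$, which has degree less than $D$ over $\KK$. After shrinking, an exponential or logarithm of $u\in\KK$ likewise agrees on $A$ with an analytic function $\theta=e^u$ or $\theta=\log u$.

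In the last two cases, $\theta$ is an admissible step of the tower if it is transcendental over $\KK$. Suppose instead that it is algebraic of degree $e$. Derivations extend uniquely to algebraic extensions, so they commute with all embeddings over $\KK$.
\begin{itemize}
\item If $\theta=e^u$, every conjugate of $\theta$ has the same logarithmic derivatives as $\theta$. So $\theta^e/\mathrm{Norm}(\theta)$ is constant, and $\theta^e\in\KK$.
\item If $\theta=\log u$, every conjugate of $\theta$ has the same derivatives as $\theta$. So $e\theta-\mathrm{Trace}(\theta)$ is constant, and $\theta\in\KK$.
\end{itemize}
In every case, adjoining $\theta$ extends the tower and preserves closure under derivatives. The complex conjugate of $\theta$ is of the same type, and we adjoin it too. This restores the invariant.

At the end of the path, the output function agrees with $\tau$ on a non-null set, and hence on the whole ball. Thus $\tau\in\KK$, and Lemma~\ref{lem:tower} applies.
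\end{proof}

\section{One-Dimensional Projections}
For $k=1$, the ties between plans lie on hyperplanes, and the obstruction disappears. We keep the conventions of Section~\ref{sec:upper}.

\begin{theorem}\label{thm:one}
For $k=1$, one can compute in time $\poly(B,1/\eps)$ a rational vector $v\ne0$ such that $v/\|v\|$ is $\eps$-stationary and ascending from $U_0$.
\end{theorem}
\begin{proof}
Put $F(u)=f(u)/\|u\|^2=f(u/\|u\|)$. Given a rational $u\ne0$, let $v$ maximize the strongly concave function
\[
v\mapsto f(v)-F(u)\|v\|^2-2\|v-u\|^2\qquad\text{over }\R^d .
\]
Comparison with $u$ gives $f(v)-F(u)\|v\|^2\ge2\|v-u\|^2$. Hence $v\ne0$ and $F(v)\ge F(u)+2\delta^2$, where $\delta=\|v-u\|/\|v\|$. By optimality, some $\pi\in\Pi(v)$ satisfies $2V_\pi v=2F(u)v+4(v-u)$. Projecting onto $v^\perp$ gives $\res(v/\|v\|)\le4\delta$.

On the line, the monotone plan is optimal. So $f$ is a rational quadratic form on each closed cell of the arrangement of the hyperplanes $\langle v,x_i-x_j\rangle=0$ and $\langle v,y_i-y_j\rangle=0$. Thus $v$ maximizes a strictly concave rational quadratic over a rational polyhedral cone. It is therefore rational, with length polynomial in $B$ and the length of $u$. The ellipsoid method followed by continued fractions finds it exactly in polynomial time \citep{GLS}.

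Start from $u=U_0$. If $\delta\le\eps/4$, return $v$. Otherwise $F$ has increased by at least $\eps^2/8$. Since $f$ is $2$-Lipschitz on the unit sphere, we can round $v/\|v\|$ to a rational vector of length $\poly(B)$ while losing at most $\eps^2/16$, and repeat from that vector. As $0\le F\le1$, the process stops after $O(\eps^{-2})$ rounds, and its output satisfies $F(v)\ge f(U_0)$.
\end{proof}

\end{document}
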